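# Transition Matrix Estimation Below the Sparsity Threshold: Exact Limits of the Entrywise Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entrywise estimation of an $s$-sparse transition matrix from $T$ observations of a $d$-dimensional stationary Gaussian vector autoregression when $T=o(s\log d)$. We assume that the spectral norm is at most $\rho<1$, that $T/\log d\to\infty$, and that $T=d^{\alpha+o(1)}$ with $\alpha\in[0,1)\setminus\{1/2,2/3,3/4,\dots\}$. Put $k=\lfloor 1/(1-\alpha)\rfloor$. If the noise and stationary covariances are unknown with eigenvalues in $[1,\kappa]$, where $\kappa\ge1/(1-\rho^2)$, the minimax risk converges to $\rho/\mathcal T_k\big(\frac{\kappa+1}{\kappa-1}\big)$, with $\mathcal T_k$ the Chebyshev polynomial. This is also the limit for dense matrices, and an estimator that ignores sparsity attains it. If the noise covariance is the identity, the sparse and dense limits again coincide for all but countably many $\rho$. Their value is an error of noncommutative polynomial approximation, of order $\rho^{4k-1}$ as $\rho\to0$. The order of the threshold is optimal, since the risk tends to zero once $T/(s\log d)\to\infty$. The results also cover weakly sparse matrices.

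## 1. Introduction

Vector autoregressive (VAR) models are a standard tool for inferring which of many variables drive which others. In genomics, finance and brain imaging, the record is often much shorter than the number of variables. We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process

$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N(0,\Psi),\qquad X_t\sim N(0,\Sigma), \tag{1.1}$$

and wish to estimate every entry of the transition matrix $A$.

Han & Liu (2013) proposed a linear program for this task, intended for sparse and nonsparse matrices alike; see also Han et al. (2015). They bounded its entrywise error, deduced sign recovery, and stressed the role of the spectral norm $\|A\|_2$. Related guarantees for the lasso appear in Loh & Wainwright (2012) and Basu & Michailidis (2015). To be informative over all matrices with $s$-sparse rows, these results need $T$ at least of order $s\log d$. They leave open how much can be learned from a shorter record, and whether sparsity still helps there.

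The closest results concern independent data. Ren et al. (2015) and Cai & Guo (2017) give lower bounds for a single coefficient, up to constants and for $s$ below $\sqrt d$. Verzelen & Gassiat (2018) show that, with unknown design covariance, explained variance cannot be estimated consistently when the sparsity is much larger than the sample size. Kong & Valiant (2018) estimate that quantity to any fixed accuracy in dense models from $o(d)$ samples by polynomial approximation, and prove corresponding lower bounds. Lu (2026) studies linear functionals in dense regression with dimension proportional to the sample size. For time series with symmetric $A$ and known isotropic noise, Chen et al. (2022) express $A$ as a difference of two autocovariances.

In this paper we find the limit of the minimax entrywise risk below the threshold. Suppose that $\|A\|_2\le\rho$ and $I\preceq\Psi\preceq\Sigma\preceq\kappa I$, with $\kappa\ge1/(1-\rho^2)$. Let $\log d\ll T=d^{\alpha+o(1)}$, where $\alpha<1$ is not one of $1/2,2/3,\dots$. Then

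$$\inf_{\widehat A}\sup_{A,\Psi}\mathbb E\|\widehat A-A\|_{\max}\longrightarrow
\begin{cases}\rho\big/\mathcal T_{\lfloor1/(1-\alpha)\rfloor}\big(\frac{\kappa+1}{\kappa-1}\big),&T\ll s\log d,\\[2pt] 0,&T\gg s\log d.\end{cases}$$

The first line is the new result. A short record does carry information about every entry, but sparsity adds nothing to it in the limit, even when $s$ is far smaller than $d$. We also treat $\Psi=I$, where the whole difficulty comes from the dynamics and the spectral norm determines the size of the risk.

The main work is the lower bound. Embedding a dense $s$-dimensional problem would put $s$ in place of $d$, and would give no positive limit when $T\ge s^{1-o(1)}$. We must hide the support and match moments of high order at the same time. We do so by integrating by parts in the characteristic function of a sparse mixture.

Section 2 sets up the model, and Section 3 describes the estimators. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

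## 2. Background

We write $\|\cdot\|_2$ for the spectral or Euclidean norm and $\|\cdot\|_{\max}$ for the largest absolute entry. For an integer sequence $h$, let $|h|=\sum_i|h_i|$. Our $A$ is the transpose of the matrix of Han & Liu (2013). The autocovariances $\Gamma_h=\mathbb E X_{t+h}X_t^\top$ satisfy

$$\Gamma_h=A^h\Sigma,\qquad \Gamma_{-h}=\Gamma_h^\top\quad(h\ge0),\qquad \Sigma=A\Sigma A^\top+\Psi .$$

For $0<\rho<1$ and $\kappa\ge1/(1-\rho^2)$, we consider two classes, each containing models of every dimension:

$$\mathcal U(\rho,\kappa)=\{(A,\Psi):\|A\|_2\le\rho,\ \Psi\succeq I,\ \Sigma\preceq\kappa I\},\qquad
\mathcal K(\rho)=\{(A,I):\|A\|_2\le\rho\}.$$

They correspond to unknown and known noise covariance, and $\mathcal K(\rho)\subset\mathcal U(\rho,\kappa)$.

For $0\le q<1$ and $s,M\in[1,\infty]$, the sparsity class of Han et al. (2015) is

$$\mathcal M(q,s,M)=\Big\{A:\max_a\sum_b|A_{ab}|^q\le s,\ \max_a\sum_b|A_{ab}|\le M\Big\},$$

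with $0^0=0$. Taking $s=M=\infty$ gives all matrices. Define the effective sparsity

$$s_*=\min\{s^{2/(2-q)},M^2\}.$$

When $\|A\|_2\le1$, Hölder's inequality gives two facts. If $A\in\mathcal M(q,s,M)$, each row has $\ell_1$ norm at most $\sqrt{s_*}$. If $A$ is supported on a principal submatrix of size at most $s_*$, then $A\in\mathcal M(q,s,M)$.

A *monomial* of degree $j$ is a product $\Gamma_{h_1}\cdots\Gamma_{h_j}$, the empty product being $I$. A *polynomial* $P$ is a finite real combination of monomials. For a class $\mathcal C$, set

$$E_k(\mathcal C)=\inf_{\deg P\le k}\ \sup_{(A,\Psi)\in\mathcal C}\|A-P(\Gamma)\|_2 .$$

We abbreviate $E_k(\rho)=E_k(\mathcal K(\rho))$ and $\tau_k=\mathcal T_k\big(\frac{\kappa+1}{\kappa-1}\big)$, where $\mathcal T_k(\cos t)=\cos kt$. The following proposition motivates the estimator.

**Proposition 2.1.** *For $k\ge1$,*

$$E_k(\mathcal U(\rho,\kappa))\le\frac\rho{\tau_k},\qquad E_k(\rho)\le\frac{\rho^{4k-1}}{(1-\rho^2)^{2k-1}} .$$

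*Proof.* Define $p_k$, of degree $k-1$, by

$$1-zp_k(z)=\tau_k^{-1}\,\mathcal T_k\Big(\frac{\kappa+1-2z}{\kappa-1}\Big). \tag{2.1}$$

Then $A-\Gamma_1p_k(\Gamma_0)=A(I-\Sigma p_k(\Sigma))$ has norm at most $\rho/\tau_k$.

Now let $\Psi=I$, and write $x=A$, $y=A^\top$ and $N=\Sigma-I$. For positive integers $b=(b_1,\dots,b_j)$, put

$$V_b=\Sigma y^{b_1}Ny^{b_2}\cdots Ny^{b_j},\qquad U_b=(-1)^{|b|}x^{|b|+1}V_b .$$

Expanding each $N$ shows that $V_b$ is a polynomial of degree at most $j$. Since $x^a=\Gamma_a-x^{a+1}\Gamma_{-1}$, we have $A=\Gamma_1+U_{(1)}$ and

$$U_b=(-1)^{|b|}\Gamma_{|b|+1}V_b+U_{(b_1+1,b_2,\dots,b_j)}+U_{(1,b)} .$$

Also $\|U_b\|_2\le\rho^{2|b|+2j-1}(1-\rho^2)^{-j}$. Apply the recursion repeatedly to every $U_b$ with $j<k$. This writes $A$ as a uniformly convergent series of polynomials of degree at most $k$, plus $\sum_bU_{(1,b)}$, where $b$ ranges over sequences of length $k-1$. Summing the norm bounds for this remainder proves the second claim. ∎

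## 3. Methods and Algorithms

Below the threshold we adapt the polynomial method of Kong & Valiant (2018) to dependent data. Let $\ell=\lfloor T/(3k)\rfloor$ and $I_r=\{(3r-2)\ell+1,\dots,(3r-1)\ell\}$ for $1\le r\le k$. For $|h|\le\ell/2$, define

$$S_h^{(r)}=\frac1\ell\sum_{t\in I_r}X_{t+h}X_t^\top .$$

Given a fixed polynomial $P=\sum_hc_h\Gamma_{h_1}\cdots\Gamma_{h_j}$ of degree at most $k$, set

$$\widehat A_P=\sum_hc_h\,S^{(1)}_{h_1}\cdots S^{(j)}_{h_j}. \tag{3.1}$$

This takes a fixed number of matrix multiplications and makes no use of sparsity. For unknown noise we take $P=\Gamma_1p_k(\Gamma_0)$. When $k=1$, this is a lag-one sample covariance multiplied by $2/(\kappa+1)$.

Above the threshold we use the linear program of Han & Liu (2013). With $S_0$ and $S_1$ the full-sample versions of $\Gamma_0$ and $\Gamma_1$, it is

$$\widehat A_{\rm LP}\in\operatorname*{argmin}_B\sum_{a,b}|B_{ab}|\quad\text{subject to}\quad\|BS_0-S_1\|_{\max}\le\lambda . \tag{3.2}$$

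Here $\lambda=C_0\sqrt{\log d/T}$ for a sufficiently large constant $C_0$, and we output zero if the program is infeasible. Finally, the entries of both estimators are clipped to $[-\rho,\rho]$, which cannot increase their errors.

## 4. Theoretical Properties

Let

$$R(\mathcal C)=\inf_{\widehat A}\sup\mathbb E\|\widehat A-A\|_{\max},$$

where the supremum is over $d$-dimensional $(A,\Psi)\in\mathcal C$ with $A\in\mathcal M(q,s,M)$. The parameters $\rho,\kappa,q$ are fixed, while $T,s,M$ may vary as $d\to\infty$. We assume

$$\frac T{\log d}\to\infty,\qquad\frac{\log T}{\log d}\to\alpha\in[0,1)\setminus\Big\{\frac12,\frac23,\frac34,\dots\Big\}, \tag{4.1}$$

and put $k=\lfloor1/(1-\alpha)\rfloor$.

### 4.1. Main Result

**Theorem 4.1.** *Let $0<\rho<1$ and $\kappa\ge1/(1-\rho^2)$, and assume (4.1).*

*(a) If $T/(s_*\log d)\to0$, then*

$$R(\mathcal U(\rho,\kappa))\longrightarrow\rho/\tau_k,$$

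*and (3.1) with $P=\Gamma_1p_k(\Gamma_0)$ attains the limit.*

*(b) If $T/(s_*\log d)\to0$, then for a constant $c_k>0$ depending only on $k$,*

$$c_k\rho^{4k-1}\le\sup_{\rho'<\rho}E_k(\rho')\le\liminf R(\mathcal K(\rho))\le\limsup R(\mathcal K(\rho))\le E_k(\rho)\le\frac{\rho^{4k-1}}{(1-\rho^2)^{2k-1}} .$$

*In particular, $R(\mathcal K(\rho))\to E_k(\rho)$ at every continuity point of the monotone function $E_k$, hence for all but countably many $\rho$.*

*(c) If $T/(s_*\log d)\to\infty$, both risks tend to zero, and so does the maximal risk of (3.2).*

**Remark 4.2.** Parts (a) and (b) include the dense case $s=M=\infty$, and their limits do not involve $q,s,M$. For example, take $\rho=1/2$ and $\kappa=2$. The limit in (a) is $1/6$, $1/34$ and $1/198$ for $\alpha$ in $[0,\frac12)$, $(\frac12,\frac23)$ and $(\frac23,\frac34)$, respectively. Part (c) follows standard arguments and is included to show that the threshold has the right order.

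**Remark 4.3.** The lower bounds hold for the single entry $A_{12}$. They use matrices supported on one principal submatrix of size at most $s_*$. In (a) these matrices have rank two. Thus adding column sparsity, or the constraint $\operatorname{rank}A\le2$, leaves that limit unchanged.

The same constant is the exact signal strength needed to recover signs.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1(a), fix $\beta>0$. If $\beta>\rho/\tau_k$, the estimator in (a) has the correct sign at all entries with $|A_{ab}|\ge\beta$, with probability tending to one uniformly over the class. If $\beta\le\rho/\tau_k$, every guess of $\operatorname{sign}(A_{12})$ has worst-case error probability at least $1/2-o(1)$ over the models in the class with $|A_{12}|\ge\beta$.*

## 5. Proofs

### 5.1. Upper Bounds

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for a standard Gaussian vector $z$,

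$$\mathbb P(|z^\top Bz-\operatorname{tr}B|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|_2)\}.$$

On $\mathcal U(\rho,\kappa)$, the covariance of a trajectory has norm at most $\sum_h\|\Gamma_h\|_2\le\kappa(1+\rho)/(1-\rho)$. Let $S$ average $X_{t+h}X_t^\top$ over $\ell$ consecutive times, and let $u,v$ be unit vectors. Then $u^\top Sv$ is a quadratic form in $2\ell$ standard Gaussians with $\|B\|_2\le C/\ell$. Therefore

$$\mathbb P(|u^\top(S-\Gamma_h)v|>t)\le2e^{-c\ell t^2},\qquad0<t\le1. \tag{5.1}$$

**The polynomial estimator.** The time windows used for different $r$ in (3.1) are at least $\ell$ apart. By the Markov property, the Kullback–Leibler divergence of their joint law from the product of their laws is at most

$$k\,I(X_0;X_\ell)=-\frac k2\log\det(I-DD^\top),\qquad D=\Sigma^{-1/2}A^\ell\Sigma^{1/2}.$$

For large $T$ this is at most $kd\kappa\rho^{2\ell}$, which tends to zero. By Pinsker's inequality, we may treat the windows as independent at the cost of probability $o(1)$.

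Fix a monomial of degree $j$ and a column $b$. Put $w_r=S^{(r)}_{h_r}\cdots S^{(j)}_{h_j}e_b$ and $w_{j+1}=e_b$. The error in entry $(a,b)$ telescopes as

$$\sum_{r=1}^je_a^\top\Gamma_{h_1}\cdots\Gamma_{h_{r-1}}\big(S^{(r)}_{h_r}-\Gamma_{h_r}\big)w_{r+1}.$$

Condition on $w_{r+1}$ and apply (5.1) with left vectors $e_a$ and $(\Gamma_{h_1}\cdots\Gamma_{h_{r-1}})^\top e_a$. Take a union bound over $a,b,r$. With probability tending to one, the first choice gives $\|w_r\|_2\le(\kappa+\lambda\sqrt d)\|w_{r+1}\|_2$, and the second bounds the $r$th summand by $C\lambda\|w_{r+1}\|_2$. Hence

$$\|\widehat A_P-A\|_{\max}\le\|A-P(\Gamma)\|_2+C_P\lambda(1+\lambda\sqrt d)^{k-1}. \tag{5.2}$$

The last term tends to zero under (4.1), since either $k=1$ or $k(1-\alpha)<1$. The loss is bounded, so $\limsup R(\mathcal C)\le E_k(\mathcal C)$ for both classes. With Proposition 2.1, this proves the upper bounds in (a) and (b).

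**The linear program.** Let $r=\lceil s_*\rceil$. The rows of $A$ have Euclidean norm at most one, so (5.1) shows that $A$ is feasible with probability tending to one. The $r$-sparse unit vectors have a support-preserving $1/4$-net of size at most $(9d)^r$. So, with probability tending to one,

$$|u^\top(S_0-\Sigma)v|\le\varepsilon:=C\sqrt{r\log d/T}$$

for all such $u,v$.

The program separates over rows. On the two events above, each row error $\delta$ before clipping therefore satisfies $\|\delta\|_1\le2\sqrt{s_*}$ and $\|S_0\delta\|_\infty\le2\lambda$. Split $\delta$ into groups of $r$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt r$. Thus

$$\|\delta\|_2^2\le\delta^\top\Sigma\delta\le4\lambda\sqrt{s_*}+\varepsilon(\|\delta\|_2+2)^2 .$$

In case (c), both $\lambda\sqrt{s_*}$ and $\varepsilon$ tend to zero. This proves (c).

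### 5.2. A Lower Bound with Hidden Sparse Support

A *witness of order $k$* in $\mathcal C$ is a model $(A_0,\Psi_0)\in\mathcal C$, of some finite dimension $m$, with unit vectors $u,v$ such that

$$u^\top\Gamma_{h_1}\cdots\Gamma_{h_j}v=0\qquad\text{for all }0\le j\le k\text{ and all }h\in\mathbb Z^j .$$

In particular $u\perp v$. Its *value* is $\mu=|u^\top A_0v|$.

**Proposition 5.1.** *Let $\mathcal C$ be either class, and fix a witness of order $k$ and value $\mu$. There is a constant $C$, depending only on the witness and $k$, such that whenever $T\le d$ and $n$ is an integer with $C\le n\le\min(s_*,d/2)-2$,*

$$R(\mathcal C)\ge\mu-\frac Cn-Ce^{CT/n}\left(\sqrt{\frac Td}+\sqrt{\frac{T^{k+1}}{d^k}}\right).$$

For a function $F$ of a real vector $\theta$, let $\|F\|_*$ be the total variation norm of the complex measure with Fourier transform $F$. This norm satisfies the triangle inequality for sums and mixtures. We use the following consequence of the isometry of Bargmann (1961).

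**Lemma 5.2.** *Let $F$ be entire and let $\zeta$ be a circular complex Gaussian vector. Then $\mathbb E|F(\zeta)|^2$ is nondecreasing in the covariance of $\zeta$. If $\Omega\succeq I/4$ is real and $\zeta$ has covariance $4I$, then*

$$\|F(\theta)e^{-\theta^\top\Omega\theta/2}\|_*^2\le\mathbb E|F(\zeta)|^2 .$$

*Proof.* For the first claim, add an independent circular Gaussian $\zeta'$. The mean of $|F(\zeta+e^{it}\zeta')|^2$ over $t\in[0,2\pi]$ is at least $|F(\zeta)|^2$.

Next, $\theta^\nu e^{-\|\theta\|_2^2/2}$ is the transform of $(-i)^{|\nu|}\mathrm{He}_\nu$ times the standard Gaussian measure, where $\mathrm{He}_\nu$ is a Hermite polynomial. If $F=\sum c_\nu\theta^\nu$ and $\Omega=I$, Cauchy–Schwarz bounds the squared total variation by $\sum|c_\nu|^2\nu!$. This equals $\mathbb E|F|^2$ under covariance $I$. A change of variables gives covariance $\Omega^{-1}\preceq4I$ in general, and the first claim finishes the proof. ∎

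*Proof of Proposition 5.1.*

**Step 1: a path with constant moments.** Take two independent copies of the witness, and put $p=2m-2$. For $\varphi\in[0,\pi]$, choose an orthonormal basis of $\mathbb R^{p+2}$, smooth in $\varphi$, that begins with $(u,0)$ and $(v\cos\varphi,v\sin\varphi)$. In this basis, call the doubled model $(A_\varphi,\Psi_\varphi)$ and write its autocovariances as $\mathbf 1_{h=0}I+K_h$. At the two endpoints, $(A_\varphi)_{12}$ takes the values $\pm\mu$.

A trajectory has covariance $I+K$, where $K=\sum_hK_h\otimes J_h$ and the $J_h$ are $T\times T$ truncated shifts. We have

$$I+K\succeq I/4,\qquad\sum_h\big(\|K_h\|_2+\|\partial_\varphi K_h\|_2\big)\le C. \tag{5.3}$$

The first bound holds because $(I-zA_\varphi)^{-1}\Psi_\varphi(I-zA_\varphi)^{-*}\succeq I/4$ for $|z|=1$.

Let $\Pi=I-e_1e_1^\top-e_2e_2^\top$. For $1\le j\le k$,

$$\text{the upper left }2\times2\text{ block of }K_{h_1}\Pi K_{h_2}\cdots\Pi K_{h_j}\text{ does not depend on }\varphi. \tag{5.4}$$

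Indeed, without the $\Pi$'s, the diagonal of this block is constant and the other two entries vanish by the witness property. Expanding each $\Pi$ gives sums of products of such blocks.

**Step 2: the prior.** Draw $g_1,\dots,g_n$ independently and uniformly from the sphere of radius $\sqrt p$ in $\operatorname{range}\Pi\cong\mathbb R^p$. Independently, draw distinct $l_1,\dots,l_n$ uniformly from $\{3,\dots,d\}$. Fix a smooth $\psi$ on $[0,p]$ with $0\le\psi(t)\le t^{-1/2}$, and with equality on the right for $t\ge1/2$. Set

$$G=\frac1n\sum_rg_rg_r^\top,\qquad L=\operatorname{diag}(I_2,\psi(G)).$$

Let $B$ be the $(p+2)\times d$ matrix whose first two columns are $e_1,e_2$, whose column $l_r$ is $Lg_r/\sqrt n$, and whose other columns vanish. Then $BB^\top\preceq I$, also when the $g_r$ lie inside the ball. Matrices acting on coordinates are identified below with their Kronecker products with $I_T$.

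Given $B$, draw the data from $N(0,I+B^\top KB)$. By (5.3), this covariance is at least $I/4$. Call the resulting mixture $\mathbb P_\varphi$.

By Chebyshev's inequality, $G\succeq I/2$ with probability at least $1-C/n$. On that event $BB^\top=I$, and the data follow (1.1) with

$$A=B^\top A_\varphi B,\qquad\Psi=I-B^\top B+B^\top\Psi_\varphi B .$$

This model lies in $\mathcal C$, its transition matrix is supported on $n+2$ coordinates, and $A_{12}=(A_\varphi)_{12}$. We may restrict attention to clipped estimators. Since $|t-\mu|+|t+\mu|\ge2\mu$ for all $t$, it suffices to prove

$$\operatorname{TV}(\mathbb P_0,\mathbb P_\pi)\le Ce^{CT/n}\Big(\sqrt{T/d}+\sqrt{T^{k+1}/d^k}\Big). \tag{5.5}$$

Write the Fourier variable as $\theta=(\theta_1,\dots,\theta_d)$ with $\theta_l\in\mathbb R^T$. Put

$$x_r=\theta_{l_r},\qquad\theta_\circ=e_1\otimes\theta_1+e_2\otimes\theta_2,\qquad\eta_j=\theta_\circ+\frac1{\sqrt n}\sum_{r>j}g_r\otimes x_r,\qquad\widetilde K=LKL .$$

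The characteristic function of $\mathbb P_\varphi$ is $\mathbb Ef$, where

$$f=\exp\big(-\tfrac12\|\theta\|_2^2-\tfrac12\eta_0^\top\widetilde K\eta_0\big).$$

We will bound the $\|\cdot\|_*$ norm of

$$-2\,\partial_\varphi\mathbb Ef=\mathbb E\big[\eta_0^\top(\partial_\varphi\widetilde K)\eta_0\,f\big] \tag{5.6}$$

uniformly in $\varphi$.

**Step 3: averaging over hidden positions.** A *$(j,N)$-product* is a product of $N$ forms $y^\top Jy'$ with fixed matrices $\|J\|_2\le1$. Here $y,y'$ are chosen from $x_1,\dots,x_j$ and the $p+2$ components of $\eta_j$, and each of $x_1,\dots,x_j$ must occur.

Fix all $g_r$ in the ball of radius $\sqrt p$, and fix $l_{j+1},\dots,l_n$. We claim that for $1\le j\le k$ and $N\le k+1$, every $(j,N)$-product $Q$ satisfies

$$\big\|\mathbb E_{l_1,\dots,l_j}[Qf]\big\|_*\le Ce^{CT/n}\,T^{N/2}d^{-j/2}. \tag{5.7}$$

To see this, let $\Delta=n^{-1/2}\sum_{r\le j}g_r\otimes x_r$, and let $f_j$ be $f$ with $\eta_j$ in place of $\eta_0$. Then $f_j$ is a Gaussian characteristic function with covariance at least $I/4$, and it does not depend on $l_1,\dots,l_j$. We have $Qf=F(x_1,\dots,x_j,\eta_j)f_j$, where

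$$F=Q\exp\big(-\Delta^\top\widetilde K\eta_j-\tfrac12\Delta^\top\widetilde K\Delta\big).$$

Apply Lemma 5.2 to the average of $F$ over the admissible tuples $(l_1,\dots,l_j)$, of which there are at least $(d/2)^j$. The vector consisting of $j$ copies of $\zeta$ followed by $\eta_j(\zeta)$ has covariance at most $4(k+p)I$. By monotonicity, we may replace it by independent vectors $\zeta^{(1)},\dots,\zeta^{(j)},\eta$ with that covariance. The summands become $F(\zeta^{(1)}_{l_1},\dots,\zeta^{(j)}_{l_j},\eta)$.

Each form in $Q$ now has second absolute moment at most $CT$, including when $y=y'$, by circularity. Equivalence of moments for Gaussian quadratic forms and Hölder's inequality give $\mathbb E|Q|^4\le CT^{2N}$. Integrating first over $\eta$, the fourth absolute moment of the exponential is at most

$$\mathbb E\exp\Big(\frac Cn\sum_{r\le j}\|x_r\|_2^2\Big)=(1-C'/n)^{-jT}\le e^{C''T/n}$$

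once $n$ exceeds a constant. Hence $\mathbb E|F|^2\le Ce^{CT/n}T^N$.

Finally, $F$ is entire and vanishes when any $x_r=0$, so its mean over any $x_r$ is zero. Summands for distinct tuples are therefore orthogonal. This proves (5.7).

**Step 4: integration by parts.** Let $\mathbb E_j$ denote expectation when $g_1,\dots,g_j$ are uniform in the ball instead of on the sphere, with everything else unchanged. Write $F\approx F'$ if

$$\|F-F'\|_*\le Ce^{CT/n}\sqrt{T/d}.$$

Consider a sum $\sum_\nu\mathbb E_j[c_\nu Q_\nu f]$ with $1\le j\le k$, where the $Q_\nu$ are $(j,N)$-products and the $c_\nu$ depend only on the $g_r$. By (5.7) and $\sqrt{T/n}\le e^{T/n}$, this sum is $\approx0$ in either of the following cases:

- (i) $N\le j$ and $\sum_\nu\mathbb E_j|c_\nu|\le C$.
- (ii) $N\le j+1$ and $\sum_\nu\mathbb E_j|c_\nu|\le C/\sqrt n$.

Put $H_r=\Pi\otimes x_rx_r^\top$. A *chain of order $j$* is a matrix $W=D_0H_1D_1\cdots H_jD_j$ in which one $D_i$ is $\partial_\varphi\widetilde K$ and the others are $\widetilde K$. If $y,y'\in\{\theta_\circ,\eta_j\}$, then (5.3) shows that $y^\top Wy'$ is a combination of $(j,j+1)$-products with absolute coefficient sum at most $C$.

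Let $y_j$ denote either $\theta_\circ$ for all $j$, or $\eta_j$ for all $j$. For a chain of order $j<k$, we claim that

$$\mathbb E_j[y_j^\top W\eta_jf]\approx\mathbb E_j[y_j^\top W\theta_\circ f]-\mathbb E_{j+1}\big[y_{j+1}^\top WH_{j+1}\widetilde K\eta_{j+1}f\big]. \tag{5.8}$$

If $g$ is uniform on the sphere of radius $\sqrt p$ and $g^*$ is uniform in the ball, the divergence theorem gives $\mathbb E[g^\top V(g)]=\mathbb E[\operatorname{div}V(g^*)]$ for smooth $V$. This is an instance of zero biasing (Goldstein & Reinert, 2005). The pairs $(g_r,l_r)$ with $r>j$ are exchangeable and enter $y_j^\top W$ and $f$ symmetrically. Therefore

$$\mathbb E_j[y_j^\top W(\eta_j-\theta_\circ)f]=\frac{n-j}{\sqrt n}\sum_{i=3}^{p+2}\mathbb E_{j+1}\,\partial_i\big[y_j^\top W(e_i\otimes x_{j+1})f\big],$$

where $\partial_i$ differentiates in the $i$th coordinate of $g_{j+1}$. The derivative acts in three places.

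1. *On $y_j$, if $y_j=\eta_j$.* Since $\partial_i\eta_j=n^{-1/2}e_i\otimes x_{j+1}$, we obtain $(j+1,j+1)$-products with bounded coefficient sum. Case (i) applies.

2. *On $L$, inside $W$ or $f$.* Since $\|\partial_iL\|_2\le C/n$, we obtain $(j+1,N)$-products with $N\le j+2$ and coefficient sum at most $C/\sqrt n$. Case (ii) applies.

3. *On $\eta_0$ inside $f$.* This gives $-(1-j/n)\,\mathbb E_{j+1}[y_j^\top WH_{j+1}\widetilde K\eta_0f]$. Replace $1-j/n$ by $1$, $y_j$ by $y_{j+1}$, and $\eta_0$ by $\eta_{j+1}$. Each error falls under case (ii).

This proves (5.8). By transposing and relabeling the exchangeable pairs that have been moved into the ball, the same rule applies at the left end of a chain.

**Step 5: cancellation.** Start from (5.6). Apply (5.8) at the right end until that end becomes $\theta_\circ$ or the order reaches $k$. Then do the same at the left end. Among the terms of order $j<k$ with both ends equal to $\theta_\circ$, each position of $\partial_\varphi\widetilde K$ occurs once, with sign $(-1)^j$. Thus (5.6) is $\approx$

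$$\sum_{j=0}^{k-1}(-1)^j\,\mathbb E_j\Big[\theta_\circ^\top\partial_\varphi\big(\widetilde KH_1\widetilde K\cdots H_j\widetilde K\big)\theta_\circ\,f\Big]+\mathcal R,$$

where $\mathcal R$ consists of $k+1$ terms with chains of order $k$.

In the sum we may replace $\widetilde K$ by $K$ outside $f$. For $j=0$ this changes nothing, because $L\theta_\circ=\theta_\circ$. For $j\ge1$ it falls under case (ii), because $\mathbb E_j\|L-I\|_2\le C/\sqrt n$. After this replacement, every summand vanishes by (5.4).

By (5.7), $\|\mathcal R\|_*\le Ce^{CT/n}\sqrt{T^{k+1}/d^k}$. Integrating over $\varphi$ proves (5.5). ∎

In cases (a) and (b), take $n=\lfloor\min(s_*,d/2)\rfloor-2$. Then $n\to\infty$ and $e^{CT/n}=d^{o(1)}$. Both $T/d$ and $T^{k+1}/d^k$ are polynomially small in $d$, because $\alpha<k/(k+1)$. Consequently,

$$\liminf R(\mathcal C)\ge\mu\quad\text{for every witness of order }k\text{ and value }\mu. \tag{5.9}$$

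### 5.3. A Witness for Unknown Noise

Let $1=z_0<\dots<z_k=\kappa$ be the points at which the Chebyshev polynomial in (2.1) equals $(-1)^i$. Let $w_i=\prod_{j\ne i}z_j/(z_j-z_i)$ be the Lagrange weights for evaluation at zero. Since $w_i$ has sign $(-1)^i$,

$$\sum_i|w_i|=\tau_k,\qquad\sum_iw_iz_i^j=\mathbf 1_{j=0}\quad(0\le j\le k).$$

Work in $\mathbb R\oplus\mathbb R^{k+1}$, and let the unit vector $u$ span the first summand. In the second summand, put

$$D=\operatorname{diag}(z_i),\qquad v_i=\sqrt{|w_i|/\tau_k},\qquad a_i=(-1)^i\rho v_i .$$

Take $A_0=ua^\top$ and $\Psi_0=\operatorname{diag}(1,D)$. Then $\|A_0\|_2=\rho$ and $\Sigma=\operatorname{diag}(1+a^\top Da,D)$. Since $1+\rho^2\kappa\le\kappa$, the model lies in $\mathcal U(\rho,\kappa)$.

We have $\Gamma_1=ua^\top D$, and $\Gamma_h=0$ for $|h|\ge2$. By induction, $u^\top\Gamma_{h_1}\cdots\Gamma_{h_j}$ lies in the span of $u^\top,a^\top D,\dots,a^\top D^j$. For $j\le k$, all of these annihilate $v$, while $u^\top A_0v=\rho/\tau_k$. Now (5.9) completes part (a).

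Corollary 4.4 follows from (5.2), and from (5.5) applied to this witness.

### 5.4. Witnesses for Known Noise

It remains to prove the first two inequalities in (b). The duality between approximation and moment matching is classical in functional estimation (Lepski et al., 1999; Cai & Low, 2011). Here there are infinitely many noncommuting moments, and we need them to match exactly in finite dimension.

**Words and paths.** Let $x,y$ be noncommuting letters, evaluated at $A,A^\top$. A *block* is a nonempty word $x^ay^b$, and its *charge* is $a-b$. A *run* is a maximal string of equal letters.

When $\Psi=I$, the series $\gamma_i=\Gamma_i-\mathbf 1_{i=0}I$ is the sum of all blocks of charge $i$. For $h\in\mathbb Z^j$, define

$$\gamma_h=\gamma_{h_1}\cdots\gamma_{h_j},\qquad w(h)=\prod_{i=1}^jx^{h_i^++1}y^{h_i^-+1},$$

where $h_i^\pm$ are the positive and negative parts. We write polynomials as combinations of the $\gamma_h$. Let $\langle Q,w\rangle$ be the coefficient of the word $w$ in the series $Q$.

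The word $w(h)$ has length $|h|+2j$ and has $2j$ runs. It has only one factorization into at most $j$ blocks. Therefore

$$\langle\gamma_{h'},w(h)\rangle=\mathbf 1_{h'=h}\qquad\text{if }h'\text{ has length at most }j. \tag{5.10}$$

For a word $w=w_1\cdots w_L$, define a matrix $A_w$ indexed by $0,\dots,L$. For each $i$, put a weight in position $(i-1,i)$ if $w_i=x$, and in position $(i,i-1)$ if $w_i=y$. The weight is $1/2$ if $w_i$ begins or ends a run, and $1$ otherwise.

All row and column sums are at most one, so $\|A_w\|_2\le1$. Also $A_w^N=0$ when $N$ exceeds the longest run. If $w$ has at most $2k$ runs, the product $\pi_w$ of the weights is at least $16^{-k}$.

For any word $w'$, the entry $e_0^\top w'(A_w)e_L$ is a weighted count of walks from $0$ to $L$ that spell $w'$. The straight walk spells $w$. Any other walk is longer and spells a word with more runs. Indeed, it must pass through every letter change of $w$, and each reversal of direction adds another change.

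**Lemma 5.3.** $E_k(\rho)\ge c_k\rho^{4k-1}$.

*Proof.* Define finite combinations of words by $\Phi_0=x$ and

$$\Phi_j=\Phi_{j-1}-\sum_{h\in\mathbb Z^j}\langle\gamma_h,\Phi_{j-1}\rangle\,w(h).$$

By (5.10), $\langle x-P,\Phi_k\rangle=1$ for every $P$ of degree at most $k$.

We show by induction that each $h\in\mathbb Z^j$ with a nonzero coefficient satisfies $|h|\le2j-1$. A factorization of $x$ gives only $h=(1)$. Otherwise, $h$ comes from factoring an earlier word $w(h')$, where $h'$ has length $j'<j$. Cutting one of its blocks increases the total absolute charge by at most two, and at most $j-j'$ blocks are cut. Thus $|h|\le|h'|+2(j-j')\le2j-1$. It follows that every word $w$ in $\Phi_k$ has length $L\le4k-1$.

Suppose that $Q=x-P$ has norm at most $\varepsilon$ on $\mathcal K(\rho)$. The words of $Q$ have at most $2k$ runs, and $A_w^{4k}=0$. So $t\mapsto e_0^\top Q(tA_w)e_L$ is a polynomial of degree at most $8k^2$, bounded by $\varepsilon$ on $[-\rho,\rho]$. Its coefficient of $t^L$ is $\pi_w\langle Q,w\rangle$. Equivalence of norms on polynomials of bounded degree gives $|\langle Q,w\rangle|\le C_k\varepsilon\rho^{-L}$. Hence $1=\langle Q,\Phi_k\rangle\le C_k'\varepsilon\rho^{-(4k-1)}$. ∎

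**Lemma 5.4.** *Let $\mu_*$ be the supremum of the values of witnesses of order $k$ in $\mathcal K(\rho)$. Then $E_k(\rho')\le\mu_*$ for every $\rho'<\rho$.*

*Proof.* Let $\mathcal N_N(r)$ contain the matrices of all sizes with $A^N=0$ and $\|A\|_2\le r$. Let $\epsilon_N$ be the best degree-$k$ approximation error on $\mathcal N_N(\rho)$. Only finitely many monomials $W$ of degree at most $k$ are nonzero there. Consider

$$\mathcal S=\big\{\big(u^\top Av,(u^\top Wv)_W\big):A\in\mathcal N_N(\rho),\ \|u\|_2=\|v\|_2=1\big\}.$$

This set is bounded and symmetric, and direct sums show that it is convex. Its support function at $(c_0,(c_W))$ is $\sup\|c_0A+\sum c_WW\|_2\ge|c_0|\epsilon_N$. By separation, $(\epsilon_N,0)$ lies in its closure. Zero lies in its relative interior, so $(t\epsilon_N,0)\in\mathcal S$ for $0\le t<1$. These points give witnesses, and thus $\epsilon_N\le\mu_*$.

Fix $\delta>0$. Choose $P_N=\sum_hc_{N,h}\gamma_h$ of degree at most $k$, with error at most $\mu_*+\delta$ on $\mathcal N_N(\rho)$. We next bound its coefficients uniformly in $N$. Fix radii $\rho=r_k>\dots>r_0>\rho'$.

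Suppose that the part of $P_N$ of degree at most $j$ is bounded on $\mathcal N_{N-k+j}(r_j)$, uniformly in $N$. This holds for $j=k$. Take $h\in\mathbb Z^j$ with $\max_i|h_i|\le N-k+j-2$, and evaluate that part at $r_jA_{w(h)}$. Its words have at most $2j$ runs, so only the straight walk contributes to the $(0,L)$ entry. By (5.10), that entry is $c_{N,h}\pi_{w(h)}r_j^{|h|+2j}$. Hence $|c_{N,h}|\le Cr_j^{-|h|}$.

All other monomials of degree $j$ vanish on $\mathcal N_{N-k+j-1}(r_{j-1})$, and $\|\gamma_h\|_2\le Cr_{j-1}^{|h|}$ there. The degree-$j$ part is therefore bounded on this set, and so is the part of degree at most $j-1$. Downward induction gives

$$|c_{N,h}|\le Cr_0^{-|h|}\qquad\text{whenever }\max_i|h_i|<N-k .$$

Thus there is an $h_0$, independent of $N$, such that deleting the terms with $|h|>h_0$ changes $P_N$ by at most $\delta$ on $\mathcal N_{N-k}(\rho')$. Pass to a subsequence along which the finitely many remaining coefficients converge. We obtain a polynomial $P$ with $\|A-P\|_2\le\mu_*+2\delta$ for every nilpotent $A$ of norm at most $\rho'$.

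Finally, let $A$ be any matrix of norm at most $\rho'$. Let $J$ be the $N\times N$ nilpotent shift, and put $z=N^{-1/2}(1,\dots,1)^\top$. For every word $w$,

$$(u\otimes z)^\top w(A\otimes J)(v\otimes z)\longrightarrow u^\top w(A)v\qquad(N\to\infty).$$

The word expansion of $x-P$ converges absolutely and uniformly at radius $\rho'$, so the bound passes from $A\otimes J$ to $A$. Let $\delta\to0$. ∎

Lemmas 5.3 and 5.4, together with (5.9), complete the proof of Theorem 4.1(b).

## 6. Conclusion

For the well-conditioned Gaussian VAR models with unknown noise studied here, and under (4.1), the limiting entrywise risk with $T=o(s_*\log d)$ observations is exactly the dense one. A polynomial in sample autocovariances attains it. With identity noise covariance the same coincidence holds for all but countably many $\rho$, and the limit has order $\rho^{4k-1}$ for small $\rho$.

We have not determined the risk when $T\asymp s_*\log d$ or at the exponents $1/2,2/3,\dots$. We also leave open whether $E_k(\rho)$ is continuous, which would remove the exceptional set in Theorem 4.1(b).
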